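# Causally Explainable Independence Models Are DAG Models under Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic nodes allow a directed and acyclic graph (DAG) under marginalization and conditioning to represent independence models that it cannot represent otherwise, such as those of AMP chain graphs. We ask when such DAGs account for the distributions in an independence model, and not only for its list of independencies. We answer this question for every independence model, graphical or not. Suppose that each positive discrete distribution in the model is generated by some DAG, with latent, selection and deterministic nodes, that entails the model. We show that these distributions are then exactly those of a chain graph in which no endpoint of an undirected edge has a parent. Without selection nodes, they are exactly those of an ordinary DAG. The converses hold too. In particular, every other AMP or LWF chain graph model contains positive distributions that no DAG generates without fine-tuning.

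## 1. Introduction

Chain graphs (CGs) combine directed and undirected edges. Under the LWF interpretation (Frydenberg, 1990) and the AMP interpretation (Andersson et al., 2001), they represent independence models that no directed and acyclic graph (DAG) represents, even under marginalization and conditioning (Richardson and Spirtes, 2002, Section 9.4). This raises the question of which processes could produce such independencies. Peña (2013) gave an answer for AMP CGs. Each of them is Markov equivalent to a DAG with latent and selection nodes, provided that some latent nodes may be determined by the observed ones. He concluded that AMP independence models can be accounted for by a data generating process, and asked whether the same can be done for LWF CGs.

A process that accounts for some data must generate their distribution, besides entailing their independencies. We therefore call an independence model *explainable* if every positive discrete distribution in it is generated by a DAG that entails the model. The DAG may depend on the distribution, and it may have any latent nodes, selection nodes and deterministic relationships. The model may be any set of independence statements.

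We will show that a model is explainable iff it has the same positive distributions as a CG in which no endpoint of an undirected edge has a parent. Such a CG is just a DAG under selection. We will also show that a model is explainable without selection iff it has the same positive distributions as a DAG over the observed nodes. This characterizes Bayesian networks among all independence models, with no graphical or graphoid assumption on the model. It also shows that latent and deterministic nodes never enlarge the class of explainable models, although they do enlarge the class of representable ones.

The closest earlier result is due to Evans (2023). He shows that the discrete margins of a DAG with latent nodes are described by equality constraints alone iff they form the model of a DAG without latent nodes. His proof starts from the ancestral graph of one given DAG, without selection or separation through determinism. We have no such graph to start from. For models defined by independencies, his conclusion is a special case of ours. He also treats nested constraints, which we do not.

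Wood and Spekkens (2015) show that distributions violating a Bell inequality have no faithful causal explanation, and Pearl and Cavalcanti (2021) extend this to arbitrary Bell and contextuality scenarios. Our Corollary 1 gives a result of this kind for the independence model of every positive discrete distribution, except for the CG models just described.

Other justifications of CGs use equilibria of dynamic systems (Lauritzen and Richardson, 2002; Teh et al., 2026) or sets of DAGs (Peña, 2015). Our results contradict neither these nor those of Peña (2013), whose theorems compare sets of separations and whose motivation is Gaussian.

Section 2 gives the definitions. Section 3 replaces DAGs with a simpler object that retains only their error nodes. Sections 4 and 5 derive two necessary conditions for explainability, each by constructing a distribution that cannot be explained when the condition fails. Section 6 builds a CG from these conditions and proves the main results. Section 7 concludes.

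## 2. Preliminaries

Let $V$ be a set of $n$ nodes, which we identify with singletons and with random variables. A distribution over $V$ always has finite state spaces. These may have any sizes, including one. We write $x$ for a joint state and $x_W$ for its restriction to $W\subseteq V$. A distribution $p$ is *positive* if $p(x)>0$ for all $x$. It *factorizes over* a collection of sets $T$ if it is a product of functions of the $x_T$.

An *independence model* $M$ is any set of statements $A\perp B\,|\,Z$, with $A,B,Z\subseteq V$ disjoint and $A,B$ nonempty. A distribution is *Markovian* wrt $M$ if it satisfies all of them, and *faithful* to $M$ if it moreover satisfies no others. We write $\mathcal P(M)$ for the class of positive Markovian distributions, on all state spaces. The *elementary statements* of $A\perp B\,|\,Z$ are those of the form $a\perp b\,|\,Z'$ with $a\in A$, $b\in B$ and $Z\subseteq Z'\subseteq (A\cup B\cup Z)\setminus\{a,b\}$. A distribution satisfies a statement iff it satisfies all its elementary statements (Studený, 2005, Chapter 2).

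We write $I(G)$ for the independence model of a CG $G$, and $pa(v)$ for the parents of $v$. We call $G$ *rooted* if no endpoint of an undirected edge has a parent. The LWF and AMP interpretations of a rooted CG coincide. We use the following known facts.

* **(F1)** Let $G$ be rooted, and let $W_0$ be a set of parentless nodes containing the endpoints of all the undirected edges. A positive $p$ is Markovian wrt $I(G)$ iff $p(x)=p(x_{W_0})\prod_{v\notin W_0}p(x_v|x_{pa(v)})$ and $p(x_{W_0})$ factorizes over the complete subsets of $W_0$ (Lauritzen, 1996, Chapter 3).
* **(F2)** Every LWF CG has a faithful positive distribution (Peña, 2009).
* **(F3)** Non-adjacent nodes of an AMP CG are separated by some set. Two AMP CGs with the same adjacencies and triplexes represent the same model (Andersson et al., 2001, Theorem 5; Levitz et al., 2001, Theorem 6.1). Here $(\{a,b\},c)$ is a triplex if these nodes induce $a\to c\leftarrow b$, $a\to c-b$ or $a-c\leftarrow b$.

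A *causal model* consists of a DAG over a finite disjoint union $V\cup L\cup S$, a conditional distribution for each node given its parents, and a state $s$ of $S$ with positive probability. The latent nodes $L$ may have any standard Borel state spaces. The selection nodes $S$ have finite ones. A node is *determined* by $Z\subseteq V$ if, given $S=s$, it is almost surely a function of $Z$. The causal model *explains* $p\in\mathcal P(M)$ when

* $p$ is the distribution of $V$ given $S=s$, and
* for each $A\perp B\,|\,Z$ in $M$, some set $Z^*\supseteq Z\cup S$ of nodes determined by $Z$ d-separates $A\setminus Z^*$ from $B\setminus Z^*$.

The choice $Z^*=Z\cup S$ gives ordinary d-separation. Larger choices give the criteria of Geiger et al. (1990) and Peña (2013). We say that $M$ is *explainable* if each $p\in\mathcal P(M)$ is explained by some causal model. We add *without selection* if $S$ can always be taken empty.

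## 3. From DAGs with Deterministic Nodes to Mechanisms

A *mechanism* for a positive $p$ consists of finitely many independent errors $\epsilon^i$, $i\in I$, and of pairwise disjoint sets $F(x)\subseteq\Omega=\prod_i\Omega_i$, one for each state $x$. Here $\epsilon^i$ has a finite range $\Omega_i$ and a positive distribution $\theta_i$. We require that
$$p(x)\propto\theta(F(x))=\sum_{\omega\in F(x)}\prod_i\theta_i(\omega_i).$$
The mechanism is *without selection* if the sets $F(x)$ cover $\Omega$. We write $F(x_W)$ for the union of the sets $F(x)$ over the extensions $x$ of $x_W$.

The *scope* of an elementary statement $\sigma=a\perp b\,|\,Z$ is $sc(\sigma)=a\cup b\cup Z$, and its *endpoints* are $a$ and $b$. The mechanism *splits* $\sigma$ if there is a set $J\subseteq I$ such that, for all $x$,
$$F(x_{sc(\sigma)})=F'(x_{a\cup Z})\times F''(x_{b\cup Z})\quad\text{with }F'\subseteq\Omega_J,\ F''\subseteq\Omega_{I\setminus J}.\tag{1}$$
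We call $J$ and $I\setminus J$ the *sides* of $a$ and $b$. We call $M$ *splittable* if each $p\in\mathcal P(M)$ has a mechanism that splits all the elementary statements of $M$.

**Lemma 1.** *If a causal model explains $p$, then $p$ has a mechanism that splits all the elementary statements of $M$. If $S=\emptyset$, the mechanism is without selection.*

*Proof.* Write each node $u$ as a measurable function of its parents and an independent error $\epsilon^u$. Take $A\perp B\,|\,Z$ in $M$, with its set $Z^*$. Let $U$ consist of $A\cup B\cup Z^*$ and its ancestors. By the moralization criterion, $U\setminus Z^*$ has a partition into $U_1\supseteq A\setminus Z^*$ and $U_2\supseteq B\setminus Z^*$ such that no set $u\cup pa(u)$ with $u\in U$ meets both parts. Let $J$ consist of the $u\in U$ for which $u\cup pa(u)$ misses $U_2$.

Fix $x_Z$, and let $z^*$ be the state of $Z^*$ that it determines. The events $\{S=s,Z=x_Z\}$ and $\{Z^*=z^*\}$ differ by a null set. The nodes of $(A\cup B)\cap Z^*$ have a single state because $p$ is positive, so we can ignore them.

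Substitute $z^*$ for $Z^*$ in the right-hand sides of the equations. Then $U_1$ is computed from the errors in $J$, and $U_2$ from the other errors. The event $\{Z^*=z^*,A=x_A,B=x_B\}$ occurs iff these computations give $x_A$ and $x_B$, and the equation of each node of $Z^*$ returns its value in $z^*$. Each of these conditions involves one side only. So the event is the product of a set depending on $x_{A\cup Z}$ and a set depending on $x_{B\cup Z}$. Taking unions over states gives (1), up to null sets, for all the elementary statements.

We now make the ranges finite, as Rosset et al. (2018) do. The mean of a bounded random vector is a convex combination of finitely many of its values. So we can replace the error distributions, one at a time, with finitely supported ones that preserve the probabilities of the events $\{V=x,S=s\}$ and of the union of the null sets above. This union then misses the product $\Omega$ of the new supports. Let $F(x)$ be the event $\{V=x,S=s\}$ within $\Omega$. $\square$

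Until Section 6, we replace $M$ with the set of its elementary statements. For $W\subseteq V$, define a model over $W$ by
$$M_W=\{a\perp b\,|\,Z\cap W \;:\; a\perp b\,|\,Z\text{ is in }M\text{ and }a,b\in W\}.$$
If $M$ is splittable, with or without selection, then so is $M_W$. To see it, give the nodes outside $W$ a single state.

A set $T\subseteq V$ is *admissible* if no $\sigma\in M$ has both endpoints in $T$ and satisfies $T\subseteq sc(\sigma)$. A subset of $W$ is admissible for $M_W$ iff it is admissible for $M$. This notion extends the parametrizing sets of ancestral graphs (Hu and Evans, 2020).

We next decompose events into independent parts, an idea taken from factored spaces (Garrabrant, 2021; Garrabrant et al., 2024). A nonempty $F\subseteq\Omega$ is the product of its projections on $\Omega_J$ and $\Omega_{I\setminus J}$ iff it is closed under exchanging the $J$-coordinates of two points. The sets $J$ with this property are closed under complement and intersection. We call the minimal nonempty ones the *blocks* of $F$. Thus, $F$ is the product of its projections on its blocks, and the blocks are mutually independent given $F$.

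Let $Q_i(x_W)$ denote the block of $F(x_W)$ that contains $i$, together with the projection of $F(x_W)$ on it. Let $N_i(W)$ be the set of nodes on which the function $Q_i(x_W)$ depends, and put $N_i=N_i(V)$. For any function $f$, the mean $E[f(\epsilon^i)\,|\,F(x_W)]$ depends only on the nodes in $N_i(W)$. When $W=V$, we call this function of $x$ a *score* of the error $i$.

**Lemma 2.** *Consider a mechanism for $p$ that splits every statement in $M$.*

1. *Let $\sigma=a\perp b\,|\,Z$ be in $M$. Then $b\notin N_i(sc(\sigma))$ for every $i$ on the side of $a$, and symmetrically.*
2. *If $N_i(W)\subseteq W'\subseteq W$, then $Q_i(x_{W'})=Q_i(x_W)$ and $N_i(W')=N_i(W)$.*
3. *If $i$ and $j$ lie in one block of some $F(x)$, then $N_i\cup N_j$ is admissible. In particular, $N_i$ is admissible.*
4. *The marginal $p(x_W)$ factorizes over the sets $N_i(W)$.*

*Proof.* Item 1 follows from (1). In item 2, $F(x_{W'})$ is a union of sets that all have the same indecomposable factor $Q_i(x_W)$, so it has that factor too.

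For item 3, suppose that $\sigma$ witnesses that $N_i\cup N_j$ is not admissible. By item 2, $i$ and $j$ lie in one block of $F(x_{sc(\sigma)})$, and hence on the same side. By items 1 and 2, the endpoint of the other side is not in $N_i\cup N_j$, a contradiction.

Finally, $\theta(F(x_W))=\prod_i\theta(Q_i(x_W))^{1/k_i}$, where $k_i$ is the size of the block in $Q_i(x_W)$. This gives item 4. $\square$

## 4. Splittable Models Have a Greatest Scope

The following lemma plays the role that Bell inequalities play in the work of Evans (2023).

**Lemma 3.** *If $M$ is splittable and nonempty, then the scope of some statement in $M$ contains the scopes of all the others.*

*Proof.* Otherwise, there are two distinct maximal scopes. Each of them is the unique heaviest scope for some positive rational weights on the nodes: take weight $1$ inside it and $1/(n+1)$ outside. At some rational point of the segment between these two weight vectors, two distinct scopes tie for the greatest weight. After rescaling, we have positive integer weights $r_v$, and statements $\sigma_1,\sigma_2$ with distinct scopes $W_1,W_2$ of weight $r$, such that no scope is heavier. Note that $W_2\not\subseteq W_1$.

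Let $\mathbb F$ be a finite field with more than $\max(2,\sum_v r_v)$ elements. Let $\mathcal C\subseteq\prod_v\mathbb F^{r_v}$ be a Reed–Solomon code of dimension $r$, so that its projection on any $r$ coordinates is bijective. Fix a nonzero vector $e$ supported on the coordinates of $W_2\setminus W_1$. Give $v$ the state space $\mathbb F^{r_v}\times\mathbb F^{r_v}$, and consider the set of states
$$\mathcal D=\{(0,y):y\in\mathcal C+e\}\ \cup\ \{(c,y):c\in\mathcal C\setminus\{0\},\ y\in\mathcal C\}.$$
The uniform distribution on $\mathcal D$ has a uniform marginal on every scope. Moreover, $\mathcal D$ projects bijectively on the states of $W_1$, and on those of $W_2$. Let $p$ be the mixture of this distribution and the uniform distribution on all states, the latter with weight $\delta=1/100$. Then $p\in\mathcal P(M)$, so it has a splitting mechanism.

For $x\in\mathcal D$, let $\mu_x$ be the distribution of the errors given $F(x)$. We measure distances in total variation. Since $p(x)\ge(1-\delta)p(x_{W_k})$, the distribution $\mu_x$ is within $\delta$ of the distribution given $F(x_{W_k})$. By (1), $\mu_x$ is then within $3\delta$ of the product of its marginals on the two sides of $\sigma_k$. The sides of $\sigma_1$ and $\sigma_2$ divide the errors into four classes, and it follows that $\mu_x$ is within $9\delta$ of the product of its four class marginals.

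Fix a class. It lies on the side of one endpoint of $\sigma_k$. Let $u_k$ be the other endpoint. If $x,x'\in\mathcal D$ agree on $W_k\setminus u_k$, then (1) shows that the marginals of $\mu_x$ and $\mu_{x'}$ on this class are within $2\delta$.

Choose a nonzero $c_k\in\mathcal C$ that vanishes on $W_k\setminus u_k$. By rescaling $c_2$, we may assume that $c_1+c_2\neq0$. Let $e'$ be the element of $\mathcal C+e$ that vanishes on $W_2$. Then $e'\ne e$, and $e'$ does not depend on the class. In the sequence
$$(0,e),\quad(c_1,0),\quad(c_1+c_2,0),\quad(c_2,0),\quad(0,e'),$$
consecutive states agree alternately on $W_1\setminus u_1$ and on $W_2\setminus u_2$. So each class marginal changes by at most $8\delta$ between the two ends. Therefore, $\mu_{(0,e)}$ and $\mu_{(0,e')}$ are within $2\cdot9\delta+4\cdot8\delta=1/2$. This is impossible, because their supports are disjoint. $\square$

For example, the AMP CG $a\to c-d\leftarrow b$ has the two maximal scopes $\{a,b,c\}$ and $\{a,b,d\}$. So its model is not explainable.

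Let $M$ be splittable, and let $T$ be a nonempty admissible set. Its *tail* $t(T)$ is the union of the scopes of $M_T$, and its *head* is $h(T)=T\setminus t(T)$. By Lemma 3 applied to $M_T$, a nonempty tail is the scope of a single statement in $M_T$. Hence $h(T)\ne\emptyset$. Note also that every subset of $T$ that meets $h(T)$ is admissible.

## 5. Splittable Models Have Terminal Nodes

Throughout this section, $M$ is splittable. A *family* of $W\subseteq V$ is a maximal admissible subset of $W$. A node is *private* in $W$ if it lies in only one family $T$ of $W$. It is *terminal* in $W$ if it moreover lies in $h(T)$. A node that is terminal in $W$, with family $T$, is terminal in every $W'\subseteq W$ that contains it, with family $T\cap W'$.

A collection of sets *links* $a\perp b\,|\,Z$ if there is a sequence of nodes from $a$ to $b$, outside $Z$, in which every two consecutive nodes lie in a common member. A distribution that factorizes over a collection satisfies every statement that the collection does not link.

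We first need a fact from linear algebra. Its proof is a leading term argument like those used to bound slice rank (Sawin and Tao, 2016).

**Lemma 4.** *Let $C_T$, $T\in\mathcal A$, be finitely many sets of nodes, and let each node of $R$ lie in $C_T$ for at least two indices $T$. Let $\Phi_T$ be a linear space of real functions of $x_{C_T}$. Then there are sets $\Pi_T$ of states of $C_T$, with $|\Pi_T|=\dim\Phi_T$, that have the following property. For any $\Delta_T\subseteq\Pi_T$, the function $\sum_{x_R}\prod_T 1_{\Delta_T}$ is a limit of functions*
$$\prod_{v\notin R}\gamma_v(x_v)\sum_{x_R}\prod_T\phi_T\qquad\text{with }\gamma_v>0,\ \phi_T\in\Phi_T.$$

*Proof.* Identify states with integers. Choose nonzero integers $\alpha_{Tv}$, $v\in C_T$, with $\sum_T\alpha_{Tv}=0$ for each $v\in R$. Choose reals $\beta_v$ that are linearly independent over $\mathbb Q$. Then the weight $w_T=\sum_{v\in C_T}\alpha_{Tv}\beta_vx_v$ is injective on the states of $C_T$.

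Let $\Pi_T$ consist of the states that have the least weight in the support of some element of $\Phi_T$. Gaussian elimination gives $|\Pi_T|=\dim\Phi_T$. For $y\in\Pi_T$, let $\phi_{T,y}$ be such an element with value $1$ at $y$. For $\eta>0$, put
$$\phi_T=\sum_{y\in\Delta_T}\eta^{-w_T(y)}\phi_{T,y}.$$
Then $\eta^{w_T}\phi_T\to1_{\Delta_T}$ as $\eta\to0$. Finally, $\prod_T\eta^{w_T}$ has the form $\prod_{v\notin R}\gamma_v(x_v)$. $\square$

The next lemma is the main step of the paper. When its conclusion fails, we construct a distribution in which a statement holds only because of a cancellation, and we show that no mechanism can split that statement.

**Lemma 5.** *If the families of $W$ link $\sigma\in M_W$, then $W$ has a terminal node outside $sc(\sigma)$.*

*Proof.* An *obstruction* consists of a set $W$, a statement $\sigma\in M_W$, a collection $\mathcal A$ of families of $W$, and sets $P_T$ for $T\in\mathcal A$, such that

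* $\mathcal A$ links $\sigma$,
* $P_T\subseteq t(T)\setminus sc(\sigma)$, and the nodes of $P_T$ are private in $W$, and
* every node of $\bigcup\mathcal A$ that is neither in $sc(\sigma)$ nor in some $P_T$ lies in at least two members of $\mathcal A$.

If the lemma fails, we get an obstruction by taking all the families of $W$, with $P_T$ the private nodes of $T$ outside $sc(\sigma)$. We show that no obstruction exists.

*Step 1: An extremal obstruction.* Among all obstructions, choose one with the fewest nonempty sets $P_T$. Subject to this, minimize $|\mathcal A|$, and then maximize $|sc(\sigma)\cap\bigcup\mathcal A|$. Replacing $M$ with $M_W$, we may assume that $W=V$.

We claim that distinct $T,T'\in\mathcal A$ with $P_T,P_{T'}\ne\emptyset$ have disjoint heads. Suppose that $v$ lies in both heads, and let $Y=t(T)\cup t(T')\cup v$. The sets $T\cap Y$ and $T'\cap Y$ are admissible because they contain $v$. They are distinct families of $Y$ because they contain $P_T$ and $P_{T'}$, respectively. Their tails are $t(T)$ and $t(T')$.

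Take $\tau\in M_Y$ with both endpoints in $t(T)$ and with $t(T)\subseteq sc(\tau)$. It is linked by $T\cap Y$. Since $v$ is not private in $Y$, all the private nodes of $Y$ outside $sc(\tau)$ lie in $t(T')$. So the families of $Y$ give an obstruction with at most one nonempty set $P$. This contradicts our choice and proves the claim.

Call $C_T=T\setminus P_T$ the *core* of $T$, and put
$$O=sc(\sigma)\cap\bigcup\mathcal A,\qquad R=\Big(\bigcup_TC_T\Big)\setminus O.$$
The inner nodes of a shortest sequence linking $\sigma$ are not private, so they lie in $R$. Thus, the cores link $\sigma$. If $R$ were empty, some core would contain both endpoints and lie within $sc(\sigma)$. This is impossible, because a core contains its head and so is admissible. Fix $v_0\in R$, and $T_0\in\mathcal A$ containing $v_0$.

*Step 2: A Markovian distribution.* Let $d$ be a large integer. All the asymptotic notation below refers to $d\to\infty$. We build the state spaces from coordinates of two kinds, called labels and masks.

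* The nodes outside $\bigcup\mathcal A$ have a single state.
* Each node of $O\cup R$ has a label with $d$ values, except that the label of $v_0$ has $d^{2n+1}$ values.
* Each node of $O$ also has a mask with $d$ values. The mask is assigned to one member of $\mathcal A$ containing the node. If the node lies in $h(T)$ for some $T$ with $P_T\ne\emptyset$, we assign the mask to that $T$, which is unique by Step 1.
* Each node of $P_T$ has a label with $\lceil m_T^{1/|P_T|}\rceil$ values, where $m_T\ge d$ is the number of states of $h(T)$.

Thus, a nonempty $P_T$ has between $m_T$ and $2^nm_T$ states, and every label has at least $d^{1/n}$ values.

The *coordinates of $T$* are the labels of its nodes and the masks assigned to it. Its *core coordinates* are those that do not belong to $P_T$. Let $c_T$ be the number of joint values of the core coordinates. Let $E_T$ be the space of real functions of the coordinates of $T$ that sum to zero over each single core coordinate. A bar denotes averaging over the states of $P_T$.

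Consider distributions
$$p\propto\prod_{T\in\mathcal A}(1+g_T),\qquad g_T\in E_T,\quad|g_T|<1,\tag{2}$$
that satisfy, for all values of the remaining coordinates,
$$\sum_{x_{v_0}}\bar g_{T_0}\prod_{T\ni v_0,\ T\ne T_0}(1+\bar g_T)=0.\tag{3}$$
There are at most $d^{2n}$ equations in (3), and they are affine in each $g_T$ separately.

We show that $p\in\mathcal P(M)$. Let $\tau\in M$. When computing the marginal on $sc(\tau)$, we may drop a factor of (2) if one of its core coordinates belongs to a node outside $sc(\tau)$ and occurs in no other remaining factor. Indeed, summing over that coordinate turns the factor into a constant. Drop factors for as long as possible. If the remaining members of $\mathcal A$ do not link $\tau$, then $p$ satisfies $\tau$.

Otherwise, they form an obstruction for $\tau$, with the sets $P_T\setminus sc(\tau)$. By minimality, no factor was dropped. Then $O\subseteq sc(\tau)$, because any mask outside $sc(\tau)$ would have allowed a drop. By maximality, $sc(\tau)\cap\bigcup\mathcal A=O$. So $v_0$ and all the sets $P_T$ are summed out, and (3) allows us to drop the factor of $T_0$. Now resume dropping factors. By minimality, the members that remain do not link $\tau$. So $p$ satisfies $\tau$ in this case too.

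We now fix one such $p$. For $T\ne T_0$, let the coefficients of the $g_T$ in rational bases of the $E_T$ be small reals that are algebraically independent over $\mathbb Q$. Then (3) is a homogeneous linear system in the coefficients of $g_{T_0}$. Give its free variables small values that are algebraically independent over the field generated by the previous ones. We call all these independent numbers the *parameters*. Fix a splitting mechanism for $p$.

*Step 3: The scores fill almost all the available dimensions.* For $T\in\mathcal A$, let $I_T$ consist of the errors $i$ such that $T$ is the only family containing $N_i$. Let $L_T$ be the span of their scores. Its elements are functions of $x_T$. For a joint value $m$ of all the masks, let $\Phi_T(m)$ be the space of functions
$$\overline{(1+g_T)\ell},\qquad\ell\in L_T,$$
with the masks fixed at $m$. These are functions of the labels of $C_T$. We claim that
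$$\text{the average over }m\text{ of }\ \frac{\dim\Phi_T(m)}{\text{number of labelings of }C_T}\ \text{ is }1-o(1).\tag{4}$$

Call $\dot g\in E_T$ a *direction* if replacing $g_T$ with $g_T+\dot g$ preserves (3). This imposes no condition if $v_0\notin T$. Otherwise, it imposes at most $d^{2n}\le c_T/d$ linear conditions. So the averages $\bar{\dot g}$ of the directions form a space of dimension $(1-o(1))c_T$.

Recall that a derivation of $\mathbb R$ is a $\mathbb Q$-linear map $\partial:\mathbb R\to\mathbb R$ that obeys the product rule. Its values on algebraically independent numbers can be prescribed arbitrarily (Lang, 2002, Section VIII.5). Given a direction $\dot g$, let $\partial$ send the parameters of $g_T$ to the corresponding coefficients of $\dot g$, and all other parameters to zero.

Applying $\partial$ to (3) shows that $\partial g_{T_0}$ solves the same linear system as $g_{T_0}$, so it is determined by its free variables. Hence $\partial g_T=\dot g$ and $\partial g_{T'}=0$ for $T'\ne T$, whether or not $T=T_0$. Now apply $\partial$ to the identity $\prod_{T'}(1+g_{T'}(x))=\kappa\,\theta(F(x))$, where $\kappa$ is a constant, and divide by it. We get
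$$\frac{\dot g}{1+g_T}=\frac{\partial\kappa}{\kappa}+\sum_iE\Big[\frac{\partial\theta_i}{\theta_i}(\epsilon^i)\,\Big|\,F(x)\Big]=\ell+\lambda.\tag{5}$$
Here $\ell\in L_T$ collects the errors in $I_T$, and $\lambda$ is a constant plus a sum of scores of the other errors. By (5), $\lambda$ is a function of $x_T$.

Fix arbitrary values of the masks not assigned to $T$. We show that $\lambda$ then lies in a space of dimension $o(c_T)$ that does not depend on $\dot g$.

Suppose first that $P_T=\emptyset$. If $i\notin I_T$, then $N_i\not\supseteq T$, because $N_i$ is admissible and $T$ is maximal. So $\lambda$ is a sum of functions each of which omits a node of $T$. These sums form a space of dimension at most $nc_T/d$.

Suppose now that $P_T\ne\emptyset$. If $i\notin I_T$, then $N_i$ misses $P_T$, because these nodes are private. So $\lambda$ is a function of the core coordinates. Take $\tau\in M$ with both endpoints in $T$ and with $sc(\tau)\cap T=t(T)$. Fix a state of $sc(\tau)\setminus T$, and consider the linear map
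$$\Gamma:\lambda\mapsto E_p[\lambda\,|\,x_{sc(\tau)}].$$
It sends functions of the core coordinates to functions of the coordinates of $T$ that belong to $t(T)$. The latter have at most $2^nc_T$ joint values. For $\lambda$ as in (5), Lemma 2(1) shows that $\Gamma\lambda$ is a sum of two functions, each omitting an endpoint of $\tau$. So $\Gamma\lambda$ lies in a fixed space of dimension at most $2^{n+1}c_T/d^{1/n}$. It remains to show that $\dim\ker\Gamma=o(c_T)$.

All the masks of $h(T)$ are assigned to $T$, and no other factor of (2) involves $P_T$. So $\Gamma$ is block diagonal, with one block for each value of the coordinates of $T$ in $t(T)\setminus P_T$. Up to positive scalings of rows and columns, the block is the matrix $1+g_T$, with rows indexed by the states of $P_T$ and columns by the states of $h(T)$.

The functions of $x_{h(T)}$ that sum to zero over each coordinate form a space of dimension $e=(1-o(1))m_T$. There are more than $e$ rows. Hence, for any given block, some $g\in E_T$ with $\bar g=0$ has row differences that span this space. The block of $1+g$ then has rank at least $e$. Such a $g$ is obtained from some values of the parameters of $g_T$, also when $T=T_0$, since $\bar g=0$. By algebraic independence, the block of $1+g_T$ has rank at least $e$ as well. Thus, $\dim\ker\Gamma=o(c_T)$.

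In both cases, $\lambda$ does not depend on $P_T$, and (5) gives
$$\bar{\dot g}=\overline{(1+g_T)\ell}+(1+\bar g_T)\lambda.$$
So the first terms on the right span a space of dimension $(1-o(1))c_T$. This dimension is at most the sum of $\dim\Phi_T(m)$ over the values of the masks assigned to $T$. The estimates are uniform in the other masks, which proves (4).

*Step 4: The contradiction.* Write $\sigma=a\perp b\,|\,Z$. Fix the masks at $m$, fix the labels in $Z$, and take $\phi_T\in\Phi_T(m)$. Regard $\sum_{x_R}\prod_T\phi_T$ as a matrix indexed by the labels of $a$ and $b$. We claim that its rank is at most $2^{|\mathcal A|}$.

Let $\phi_T$ come from $\ell_T=E[f_T\,|\,F(x)]$, where $f_T$ is a sum of functions of single errors in $I_T$. By Lemma 2(3), no block of any $F(x)$ meets two different sets $I_T$. Hence $\prod_T\ell_T=E[\prod_Tf_T\,|\,F(x)]$. Multiply by $p(x)$ and sum over the nodes outside $sc(\sigma)$. This shows that the entries of our matrix are proportional to
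$$\sum_{\omega\in F(x_{sc(\sigma)})}\theta(\omega)\prod_Tf_T(\omega).$$
Write each $f_T$ as the sum of its parts on the two sides of $\sigma$, and expand the product. By (1), each of the $2^{|\mathcal A|}$ terms gives a matrix of rank at most one. This proves the claim.

Let $\Pi_T(m)$ be the sets that Lemma 4 gives for the spaces $\Phi_T(m)$. Scalings of rows and columns preserve the rank bound, and so do limits. So the bound holds for $\sum_{x_R}\prod_T1_{\Delta_T}$ whenever $\Delta_T\subseteq\Pi_T(m)$.

Let $k=2^{|\mathcal A|}+1$. Draw $m$ uniformly. Draw also $k$ uniform labelings $x^1,\dots,x^k$ of $O\cup R$ that share their labels in $Z$ and are otherwise independent. By (4), with probability $1-o(1)$ we have $x^j_{C_T}\in\Pi_T(m)$ for all $j$ and $T$, and the $k$ labels of each node outside $Z$ are distinct. Fix such an outcome, and let $\Delta_T=\{x^1_{C_T},\dots,x^k_{C_T}\}$.

The entry $(x_a^j,x_b^j)$ of the resulting matrix is positive. The entry $(x^i_a,x^j_b)$ with $i\ne j$ is zero. Indeed, a labeling with all its restrictions in the sets $\Delta_T$ agrees with a single $x^j$ along any sequence by which the cores link $\sigma$. So the rank is at least $k$, a contradiction. $\square$

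For example, the families of the LWF CG $a\to c-d\leftarrow b$ are its three edges. They link $a\perp b\,|\,\emptyset$, but neither $c$ nor $d$ is private. So this model is not explainable either.

**Lemma 6.** *If $M$ is splittable without selection, then every nonempty $W\subseteq V$ has a terminal node.*

*Proof.* We may assume that $W=V$. Suppose that there is no terminal node. By Lemma 5, the families link no statement. So all their tails are empty, and hence no node is private.

Give each node $d$ states. Define $p$ by (2), with $\mathcal A$ all the families, all $P_T$ empty, no masks, no equations (3), and algebraically independent coefficients. Then $p\in\mathcal P(M)$. Take a splitting mechanism for $p$ without selection. Step 3 above shows that each space $(1+g_T)L_T$ has codimension $o(c_T)$. The same holds for its subspace $\Phi_T$ obtained from the $\ell\in L_T$ with $E_p[\ell]=0$.

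Since there is no selection, such an $\ell$ equals $E[f_T\,|\,F(x)]$ for a function $f_T$ of the errors in $I_T$ with mean zero. The sets $I_T$ are disjoint. So, for all $\phi_T\in\Phi_T$, the computation in Step 4 gives
$$\sum_x\prod_T\phi_T\ \propto\ E\Big[\prod_Tf_T\Big]=0.$$
Apply Lemma 4 with $R=V$. For large $d$, some state $x$ has $x_T\in\Pi_T$ for all $T$. Taking $\Delta_T=\{x_T\}$ exhibits $1$ as a limit of zeros, a contradiction. $\square$

## 6. From Splittable Models to Rooted CGs

Given a splittable model, we construct a graph $G$ as follows.

```
1  Let W = V, and let G be the graph over V without edges
2  While W has a terminal node v
3      Let T be the family of W that contains v
4      Add the edge u -> v to G for each u in T \ v
5      Remove v from W
6  Add the edge u - v to G for all distinct u, v in a common family of W
```

Let $W_0$ be the final value of $W$. Clearly, $G$ is a rooted CG. By Lemma 5, the families of $W_0$ link no statement in $M_{W_0}$. So the complete subsets of $W_0$ in $G$ are exactly its admissible subsets. We can now prove our main result.

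**Theorem 1.** *For any independence model $M$, the following are equivalent.*

1. *$M$ is explainable.*
2. *$M$ is splittable.*
3. *$\mathcal P(M)=\mathcal P(I(G))$ for some rooted CG $G$ over $V$.*

*When they hold, a single DAG with selection nodes explains all of $\mathcal P(M)$. It has no latent nodes and uses only ordinary d-separation.*

*Proof.* Lemma 1 shows that item 1 implies item 2. Assume item 2. We work with the elementary statements of $M$, and let $G$ be the graph constructed above.

*First, we show that $\mathcal P(I(G))\subseteq\mathcal P(M)$.* Call a positive distribution over $W$ *recursive* if it factorizes over the families of $W$ and, for each terminal node $v$ of $W$, its marginal on $W\setminus v$ is recursive. A recursive distribution over $V$ satisfies every $\sigma\in M$. To see it, remove terminal nodes outside $sc(\sigma)$ for as long as possible. The remaining marginal factorizes over the remaining families, and these do not link $\sigma$ by Lemma 5.

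Let $v$ be terminal in $W$ with family $T$, and let $q$ be recursive over $W\setminus v$. We claim that $p=q\cdot k(x_v|x_{T\setminus v})$ is recursive for every positive conditional distribution $k$. We use induction on $|W|$. Clearly, $p$ factorizes over the families of $W$.

Let $u\ne v$ be terminal in $W$. Then $u$ is terminal in $W\setminus v$, so the marginal $q'$ of $q$ on $W\setminus\{u,v\}$ is recursive. Moreover, the marginal of $p$ on $W\setminus u$ is $q'$ times a conditional distribution of $v$ given $T\setminus\{u,v\}$. This is immediate if $u\notin T$. If $u\in T$, then $T\setminus v$ is the family of $u$ in $W\setminus v$. So $q=q'\cdot q(x_u|x_{T\setminus\{u,v\}})$, and we sum over $x_u$. Since $v$ is terminal in $W\setminus u$ with family $T\setminus u$, the induction hypothesis proves the claim.

Now let $p\in\mathcal P(I(G))$. Its marginal on $W_0$ is recursive by (F1), because $W_0$ has no terminal node. Add back the removed nodes in reverse order. By (F1) and the claim, $p$ is recursive. So $p\in\mathcal P(M)$.

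*Second, we show that $\mathcal P(M)\subseteq\mathcal P(I(G))$.* Take $p\in\mathcal P(M)$ with a splitting mechanism. Call $W$ *ancestral* if it contains $W_0$ and the parents in $G$ of all its nodes. Call $v\notin W$ a *successor* of such a $W$ if $pa(v)\subseteq W$.

If $v$ is a successor, then every admissible subset of $W\cup v$ that contains $v$ lies in $v\cup pa(v)$. Indeed, the first node of the subset to be removed in line 5 has all the others as parents, and $v$ has no child in $W$.

We claim that $N_i(W)$ is admissible for every error $i$ and every ancestral $W$. This holds for $W=V$ by Lemma 2(3), and we proceed by downward induction. If $v\notin N_i(W\cup v)$ for some successor $v$, then the claim follows from Lemma 2(2). So assume that $v\in N_i(W\cup v)$ for all successors $v$.

Fix a successor $v$, and let $I_v$ consist of the errors $j$ with $v\in N_j(W\cup v)$. For these errors, $Q_j(x_{W\cup v})$ depends only on $v\cup pa(v)$, by the induction hypothesis and the observation above. Let $K$ be the union of the blocks of $F(x_{W\cup v})$ that meet $I_v$. A block that contains an error outside $I_v$ does not change with $x_v$, and neither does the projection on it. Hence $K$ depends only on $x_{pa(v)}$, and
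$$F(x_{W\cup v})=F'(x_{v\cup pa(v)})\times F''(x_W)\quad\text{with }F'\subseteq\Omega_K.$$
Taking the union over $x_v$ shows that $N_i(W)\subseteq pa(v)$.

Suppose that $\sigma=a\perp b\,|\,Z$ witnesses that $N_i(W)$ is not admissible. Then $a$ and $b$ are parents of every successor. By Lemma 2(1) and 2(2), $sc(\sigma)\not\subseteq W$. So there is a directed path, possibly of length zero, from some successor $v$ to a node of $Z$. Take a shortest one.

Consider the following binary distribution. The nodes off the path are independent fair bits. The node $v$ equals $a+b$ modulo $2$ with probability $3/4$. Each further node of the path copies its predecessor with probability $3/4$. This distribution is in $\mathcal P(I(G))$ and violates $\sigma$, which contradicts the first inclusion. This proves the claim.

By Lemma 2(4), the marginal of $p$ on every ancestral set factorizes over admissible sets. Therefore, $p(x_v|x_W)=p(x_v|x_{pa(v)})$ for every successor $v$ of an ancestral $W$, and $p(x_{W_0})$ factorizes over complete sets. By (F1), $p\in\mathcal P(I(G))$. So item 2 implies item 3.

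*Finally, assume item 3.* Then $M\subseteq I(G)$ by (F2). Let $W_0$ now be the set of parentless nodes of $G$. Give the nodes of each maximal complete set $K\subseteq W_0$ a common binary child $S_K$, and remove the undirected edges. By the moralization criterion, every separation in $G$ given $Z$ is a d-separation in the resulting DAG given $Z$ and all the nodes $S_K$.

For $p\in\mathcal P(M)$, write $p(x_{W_0})=\prod_K\psi_K(x_K)$ as in (F1). Let the nodes of $W_0$ be independent and uniform, and let $\Pr(S_K=1|x_K)$ be proportional to $\psi_K$. Give the other nodes their conditional distributions under $p$. Conditioning on $S_K=1$ for all $K$ yields $p$. This proves item 1 and the last assertion. $\square$

The following theorem is the announced characterization of Bayesian networks.

**Theorem 2.** *An independence model $M$ is explainable without selection iff $\mathcal P(M)=\mathcal P(I(G))$ for some DAG $G$ over $V$.*

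*Proof.* If $M$ is explainable without selection, then Lemmas 1 and 6 show that the construction above ends with $W_0=\emptyset$. So the graph $G$ in the proof of Theorem 1 is a DAG. Conversely, if $\mathcal P(M)=\mathcal P(I(G))$ for a DAG $G$, then $M\subseteq I(G)$ by (F2), and $G$ itself explains every $p\in\mathcal P(M)$. $\square$

The unexplained distributions given by Theorem 1 may have independencies beyond those in $M$. The next corollary shows that this can be avoided whenever $M$ has a faithful positive distribution.

**Corollary 1.** *Let $M$ be the set of all the independencies of some positive distribution. Unless $M=I(G)$ for a rooted CG $G$, some positive distribution faithful to $M$ is explained by no causal model.*

*Proof.* Assume that every positive faithful distribution is explained. It suffices to show that $M$ is splittable. Theorem 1 then gives $\mathcal P(M)=\mathcal P(I(G))$, and $M=I(G)$ follows because both models have faithful positive distributions.

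Take a splitting mechanism for one faithful distribution, and vary its positive error distributions. By (1), the result is always Markovian. It is faithful outside a proper algebraic subset of the choices. So there are positive faithful distributions $q_k$ that converge to a point mass at some state $x^*$.

Let $p\in\mathcal P(M)$. Give each node a pair of states, and consider the independent product $p\otimes q_k$. It is faithful, so it has a splitting mechanism by Lemma 1. Merge the errors that lie on the same side of every elementary statement. Then use Carathéodory's theorem, one error at a time, to restrict the ranges to a size bounded independently of $k$. Both operations preserve (1).

After passing to a subsequence, we may therefore assume that $\Omega$, the sets $F(x,x')$ and the sides do not depend on $k$. We may also assume that the distributions $\pi_k$ of the errors given $\bigcup F(x,x')$ converge to some $\pi$.

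On the support of $\pi$, the function $\log\pi$ is a limit of sums of functions of single errors. So it is such a sum itself. Hence the sets $F(x,x^*)\cap\operatorname{supp}\pi$ form a mechanism for $p$. For an elementary statement $a\perp b\,|\,Z$ with sides $J$ and $I\setminus J$, each $\pi_k$ satisfies
$$(a,\epsilon^J)\perp(b,\epsilon^{I\setminus J})\,|\,Z.$$
So does $\pi$, under which the second state of each node is constant. Passing to supports gives (1) for the new mechanism. $\square$

We end by returning to the CGs that motivated the question.

**Corollary 2.** *The independence model of an AMP or LWF CG $H$ is explainable iff $H$ is Markov equivalent to a rooted CG. It is explainable without selection iff $H$ is Markov equivalent to a DAG.*

*Proof.* By Theorems 1 and 2, it suffices to show that $\mathcal P(I(H))=\mathcal P(I(G))$ implies $I(H)=I(G)$ for rooted $G$. In the LWF case, this follows from (F2).

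For the AMP case, note that a set $T$ is admissible iff the distribution proportional to $2+\prod_{v\in T}x_v$ on $\{-1,1\}^V$ is Markovian. So $H$ and $G$ have the same admissible sets. In an AMP CG, a pair of nodes is admissible iff the nodes are adjacent. Now let $a$ and $b$ be non-adjacent, and both adjacent to $c$. Then $c$ lies in no separator of $a$ and $b$ if $(\{a,b\},c)$ is a triplex, and in every separator otherwise. So $\{a,b,c\}$ is admissible exactly in the first case. Thus, $H$ and $G$ have the same adjacencies and triplexes, and (F3) applies. $\square$

## 7. Conclusions

We have determined the independence models whose positive discrete distributions can all be accounted for by a data generating process. They are the models of DAGs and, when selection is allowed, those of rooted CGs. This holds however many latent and deterministic nodes the process has. So, outside the rooted case, the DAG representation of AMP CGs by Peña (2013) cannot be extended to all their discrete distributions, and no representation of LWF CGs can achieve this either.

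Two questions remain open. First, our counterexamples use large state spaces, and we do not know which models are explainable when all the observed variables are binary. Second, the sides in (1) do not depend on the state of $Z$. Factored space models allow such dependence, and we do not know whether Theorem 1 extends to them.
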